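# Correlations and Susceptibility of $K_{33}$-free Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a zero-field Ising model on a planar or $K_{33}$-free graph with $N$ vertices can be computed in $O(N^{3/2})$ steps. We ask what it costs to compute the response of such a model to an infinitesimal magnetic field, and we find the exact exponent at every order. For each fixed even $k$, all $k$-spin correlations, and hence the $k$-th field derivative of the free energy, can be computed in $O(N^k)$ steps. In particular, the covariance matrix costs $O(1)$ steps per entry. Under the Strong Exponential Time Hypothesis, the $k$-th derivative alone cannot be computed in $O(N^{k-\varepsilon})$ time. This holds for planar ferromagnets with equal couplings, at any fixed temperature with rational Boltzmann weight, even if only $\log^4N$ binary places are requested. Thus the susceptibility, a single number, is strictly harder than the partition function and essentially as hard as the whole covariance matrix.

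## 1 Introduction

Planar Ising models are tractable without a magnetic field (Kasteleyn, 1963) and NP-hard with one (Barahona, 1982). Likhosherstov, Maximov and Chertkov (2019) extended zero-field inference and sampling to $K_{33}$-free graphs, with complexity $O(N^{3/2})$. Between the tractable and the hard case lie the derivatives with respect to the field, taken at zero field. The first nontrivial one is the magnetic susceptibility. Each derivative of fixed order is computable in polynomial time, so the question is whether it is as cheap as the partition function.

**Related work.** A spin correlation of a planar model is a ratio of two Pfaffians whose matrices differ along paths joining the spins (Montroll et al., 1963; Kadanoff and Ceva, 1971). Algorithms for disordered models were given by Poulter and Blackman (2005) and by Loh and Carlson (2006). One pair of spins costs $O(N^{3/2})$ steps, so treating all pairs separately costs $O(N^{7/2})$. All adjacent pairs together cost $O(N^{3/2})$ (Johnson et al., 2016). Closest to our algorithm is that of Thomas and Middleton (2013). They sweep up and down a dissection of the square lattice and obtain correlations between spins on the boundary of a common region. We know of no earlier quadratic bound for all pairs.

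On the analytic side, Nickel (1999) gave evidence that the susceptibility of the square lattice is a far more complicated function than the free energy. On the computational side, Curticapean (2016) proved that counting planar matchings with $k$ unmatched vertices is #W[1]-hard. That result concerns growing $k$ and gives no exponent for any particular $k$. Curticapean and Wang (2026) showed that, in algebraic models, the planar dimer partition function has exponent $\omega/2$, where $\omega$ is the exponent of matrix multiplication.

**Contribution.** We compute all $k$-spin correlations of a $K_{33}$-free model, with couplings of either sign, in $O(N^k)$ steps. This is the size of the output. The algorithm replaces the downward sweep over regions by a sweep over $k$-tuples of connected regions, each carrying the end of a path. It also applies to $K_5$-free graphs.

We then show that, under the Strong Exponential Time Hypothesis, summing these correlations is essentially as hard as listing them. The proof constructs a narrow planar strip with many marked spins. After analytic continuation in two couplings, each marked spin becomes a prescribed parity of $O(\log N)$ shared variables. Direct interpolation would involve polynomials of degree about $N$, which is too costly. We arrange for each block of the strip to cancel itself unless its marked spin is observed, and this lowers the degree to $O(\log^2N)$.

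**Structure.** Sections 2 and 3 fix the notation and the problem. Section 4 gives the planar algorithm, and Section 5 extends it to $K_{33}$-free graphs. Section 6 contains the lower bounds. Proofs not given in the text are in Appendices A and B.

## 2 Definitions and Notations

Graphs are simple unless stated otherwise. A graph is *$H$-free* if it has no $H$ minor. We write $[m]=\{1,\dots,m\}$ and $\mathrm i=\sqrt{-1}$. Logarithms in complexity bounds are binary.

In a tree decomposition, the intersection of two adjacent bags is an *adhesion set*. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets completed to a clique.

The Pfaffian of a skew-symmetric matrix $A$ is $\operatorname{Pf}A$. It is zero if $A$ has odd order. The *joint cumulant* of random variables $Y_1,\dots,Y_k$ is

$$\kappa(Y_1,\dots,Y_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\Big\langle\prod_{j\in B}Y_j\Big\rangle, \tag{1}$$

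where $\pi$ runs over the partitions of $[k]$ and $\langle\cdot\rangle$ denotes expectation. It is multilinear, and it equals the coefficient of $g_1\cdots g_k$ in $\ln\langle\exp\sum_jg_jY_j\rangle$.

## 3 Problem Setup

Let $G=(V,E)$ have $N$ vertices and couplings $J_e\in\mathbb R$. Put

$$Z(h)=\sum_{X\in\{\pm1\}^V}\exp\Big(\sum_{e=\{u,v\}\in E}J_ex_ux_v+h\sum_{v\in V}x_v\Big).$$

The terms of $Z(0)$, normalized, define the *zero-field Ising (ZFI) model*. It is a *ferromagnet* if all $J_e\ge0$. For $T\subseteq V$ write $x_T=\prod_{v\in T}x_v$. We want the correlations $\langle x_{v_1}\cdots x_{v_k}\rangle$ of the ZFI model and the derivative

$$\chi_k=\frac{d^k}{dh^k}\ln Z(h)\Big|_{h=0}.$$

These vanish for odd $k$, so from now on $k\ge2$ is even and fixed. Implied constants may depend on $k$.

The number $\chi_k$ is the $k$-th cumulant of $\sum_vx_v$. It can therefore be found from the correlations of at most $k$ spins in $O(N^k)$ steps. The *susceptibility* is $\chi_2=\sum_{u,v}\langle x_ux_v\rangle$.

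The input consists of $G$ and the numbers $c_e=e^{2J_e}$. A *step* is an exact arithmetic operation, square root or comparison. *Time* refers to a random-access machine with words of logarithmic length.

The Strong Exponential Time Hypothesis (SETH) says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in $O(2^{(1-\varepsilon)n})$ time.

## 4 All Correlations of a Planar ZFI Model

Let $G$ be planar. After adding edges with $J_e=0$, we may assume that it is a triangulation with $n=2N-4$ faces. We also assume $n\ge16$, since smaller cases can be enumerated.

### 4.1 Twists of the Expanded Dual Graph

We recall the construction used by Likhosherstov et al. (2019). Let $G_F$ be the dual of $G$, a cubic graph on the faces. The *expanded dual* $G^*$ has a vertex $(f,e)$ for each face $f$ and each side $e$ of $f$. The three vertices of a face form a triangle, its *city*, whose edges have weight 1. The two vertices belonging to $e$ are joined by an *intercity edge* of weight $c_e$.

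A configuration $X$ determines a perfect matching $M(X)$ of $G^*$ that contains the intercity edge of $\{u,v\}$ exactly when $x_u=x_v$. Each perfect matching comes from one pair $\pm X$, and its weight is proportional to the probability of $X$. A Pfaffian orientation gives a skew-symmetric weighted adjacency matrix $K$ of $G^*$ such that all perfect matchings enter $\operatorname{Pf}K$ with the same sign.

A *twist* $\sigma$ assigns a sign to each city edge. Let $K^\sigma$ be $K$ with the corresponding entries multiplied by these signs. We say that $\sigma$ *represents* $x_T$ if, for every $X$, the product of its signs over the city edges of $M(X)$ equals $x_T$. In that case

$$\langle x_T\rangle=\operatorname{Pf}K^\sigma/\operatorname{Pf}K. \tag{2}$$

A product of twists represents the product of their monomials.

A *region* is a set $R$ of faces that is connected in $G_F$. Let $V(R)$ be the set of corners of its faces, and let $\delta R$ be the set of edges of $G_F$ leaving it. A twist is *supported on* $R$ if it equals $+1$ in all other cities.

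**Lemma 1.** *Let $R$ be a region and let $T\subseteq V(R)$ have even size. A twist that is supported on $R$ and represents $x_T$ can be found in $O(|R|)$ steps.*

### 4.2 Dissection into Connected Regions

Put $r_j=n/2^j$, and let $L$ be the largest $j$ with $r_j\ge16$. The next lemma is a variant of the divisions of Frederickson (1987) and Klein et al. (2013). We prove it because we need the regions to be connected in $G_F$.

**Lemma 2.** *In $O(n\log n)$ steps one can find partitions $\mathcal P_0,\dots,\mathcal P_L$ of the faces into regions, each refining the previous one, with $|\mathcal P_0|=1$ and $|\mathcal P_j|=O(2^j)$. Each $R\in\mathcal P_j$ satisfies $|R|\le r_j$ and $|\delta R|=O(\sqrt{r_j})$. If $j<L$, it contains $O(1)$ regions of $\mathcal P_{j+1}$, called its children.*

Order the vertices of $G^*$ so that every one of these regions occupies consecutive positions. Twisted matrices may have singular blocks, so we use the following form of elimination.

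**Lemma 3.** *Let $A$ be skew-symmetric and let $Y$ be a set of consecutive indices. Let $P\subseteq Y$ be a set of "ports" such that the rows of $Y\setminus P$ vanish outside $Y$. In $O(|Y|^3)$ steps, reading only the $Y\times Y$ block, one can compute a number $z$ and a skew-symmetric replacement for this block with two properties:*

1. *It retains $P$ and at most $|P|$ other indices of $Y$.*
2. *The resulting matrix $A'$ satisfies $\operatorname{Pf}A=z\operatorname{Pf}A'$.*

To *compress* a region $Q\in\mathcal P_j$, first compress its children, if it has any. Then apply Lemma 3 to the remaining $O(\sqrt{r_j})$ indices of $Q$. The ports are the ends in $Q$ of the intercity edges leaving $Q$. Compressing the single region of $\mathcal P_0$ evaluates the Pfaffian.

### 4.3 Recursion over Tuples of Regions

Fix a set $T\subseteq V$ of even size; Section 5 needs this extra freedom. Choose a reference vertex $\rho(R)\in V(R)$ in every region.

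The algorithm visits every tuple $(R_1,\dots,R_k)\in\mathcal P_j^k$, with repetitions allowed. Let $\Omega=R_1\cup\dots\cup R_k$. On arrival it holds a number $z$ and a matrix $A$ with the following properties, for some twist $\sigma$ representing $x_T\prod_ix_{\rho(R_i)}$:

- The indices of $A$ are $O(\sqrt{r_j})$ *outer* indices, followed by the vertices of the cities of $\Omega$. The outer indices include the far ends of all intercity edges leaving $\Omega$.
- In the rows and columns of $\Omega$, the matrix $A$ agrees with $K^\sigma$.
- Every twist $\sigma'$ supported on $\Omega$ satisfies $\operatorname{Pf}K^{\sigma\sigma'}=z\operatorname{Pf}A^{\sigma'}$.

The matrix $A$ has $O(r_j)$ nonzero entries and is stored sparsely.

At level 0 all reference vertices coincide, and their spins cancel because $k$ is even. We start with $z=1$ and $A=K^\sigma$, where $\sigma$ represents $x_T$.

For $j<L$, take in turn each of the $O(1)$ tuples $(R_1',\dots,R_k')$ in which $R_i'$ is a child of $R_i$. Let $\Omega'$ be its union. Do the following on a copy of $(z,A)$, multiplying $z$ by every factor and permutation sign that arises.

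1. For each $i$, apply a twist that is supported on $R_i$ and represents $x_{\rho(R_i)}x_{\rho(R_i')}$.
2. Compress each region of $\mathcal P_{j+1}$ contained in $\Omega\setminus\Omega'$.
3. Move the surviving indices of these regions next to the outer indices.
4. Apply Lemma 3 to all $O(\sqrt{r_j})$ indices outside $\Omega'$. The ports are the far ends of the intercity edges leaving $\Omega'$.

The ports in step 4 are still present. Each is either a port of a compressed region or the far end of an edge leaving $\Omega$. The eliminations neither read nor change the entries in $\Omega'\times\Omega'$, so they remain valid after any further twist supported on $\Omega'$. Hence the three properties hold for the new tuple.

At level $L$ the matrix has order $O(1)$. Let $C_i$ consist of one corner, or all three corners, of a face of $R_i$. For each $i$, apply a twist that is supported on $R_i$ and represents $x_{\rho(R_i)}x_{C_i}$. Then (2) gives $\langle x_Tx_{C_1}\cdots x_{C_k}\rangle$ in $O(1)$ steps.

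**Theorem 1.** *Let $G$ be a planar triangulation and let $T\subseteq V$ have even size. All the numbers $\langle x_Tx_{C_1}\cdots x_{C_k}\rangle$, where each $C_i$ is a vertex or a face, can be computed in $O(N^k)$ steps.*

For ferromagnets, a regularized version of the algorithm is numerically stable (Appendix B).

**Theorem 2.** *Let $b\ge\log N$. Consider a planar ferromagnet whose weights $c_e$ are ratios of $b$-bit integers. All its $k$-spin correlations, and $\chi_k$, can be computed to within $2^{-b}$ in $N^kb^{O(1)}$ time.*

## 5 Dynamic Programming over $K_{33}$-free Graphs

### 5.1 Decomposition

Call a tree decomposition *admissible* if it has $O(N)$ bags, its adhesion sets have at most three vertices, and each torso is planar or of size $O(1)$. The triconnected components of a $K_{33}$-free graph are planar or equal to $K_5$ (Hall, 1943). They yield an admissible decomposition in $O(N)$ steps (Hopcroft and Tarjan, 1973). Likhosherstov et al. (2020) construct one for $K_5$-free graphs, also in $O(N)$ steps.

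Triangulate the planar torsos with edges of zero coupling and cut them along their separating triangles. This takes $O(N^2)$ steps and preserves admissibility. Afterwards each torso has size $O(1)$ or is a triangulation in which every triangle is a face.

Root the tree. For a node $a$, let $V_a$ be its bag and let $W_a$ be the adhesion set shared with its parent, with $W_a=\varnothing$ at the root. We have $\sum_a|V_a|=O(N)$.

### 5.2 Upward Pass

This pass is the inference procedure of Likhosherstov et al. (2019, 2020). Assign each edge to the highest bag containing it. Take the Boltzmann factors of the edges assigned to the subtree of $a$, and sum their product over the spins of that subtree outside $W_a$. The result $\pi_a$ is a positive even function of at most three spins. It is therefore proportional to the weight of a ZFI model on $W_a$. For $W_a=\{p,q,r\}$, the effective couplings are given by

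$$e^{4J'_{pq}}=\frac{\pi_a(+,+,+)\,\pi_a(+,+,-)}{\pi_a(+,-,+)\,\pi_a(-,+,+)}$$

and its permutations. For $W_a=\{p,q\}$, we have $e^{2J'_{pq}}=\pi_a(+,+)/\pi_a(+,-)$.

Let $\mathbb P_a$ be the ZFI model on the torso of $a$ that combines the edges assigned to $a$ with the effective couplings of its children. Write $\langle\cdot\rangle_a$ for its expectation. The function $\pi_a$ is proportional to the marginal of $\mathbb P_a$ on $W_a$, which is determined by pair correlations. Thus Theorem 1, or enumeration for small bags, gives all the models $\mathbb P_a$ in $O(N^2)$ steps.

Now condition the original model on $W_a$ and on all spins outside the subtree of $a$. By construction, the spins of $V_a$ then follow $\mathbb P_a$ conditioned on $W_a$.

### 5.3 Downward Pass

A *cell* is a single vertex or a three-element adhesion set. There are $O(N)$ cells. A cell is *born* at the highest bag containing it. A three-element cell is an adhesion set of every bag containing it, so it is a face of every large torso containing it.

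We tabulate the expectations of all products of at most $k$ cells, processing parents before children. At node $a$ we fill the entries $\langle X_1X_2\rangle$ in which $X_1$ is a product of $j\ge1$ cells born at $a$ and $X_2$ is a product of at most $k-j$ cells born earlier. The conditional expectation of $X_1$ given the spins of $W_a$ is

$$\frac{\sum_{T\subseteq W_a}\langle X_1x_T\rangle_a\,x_T}{\sum_{T\subseteq W_a}\langle x_T\rangle_a\,x_T}=\sum_{\substack{T\subseteq W_a\\|T|\equiv j\ (\mathrm{mod}\ 2)}}g_T\,x_T. \tag{3}$$

This identity defines the coefficients $g_T$. The parity restriction follows from spin-flip symmetry. By the last observation of Section 5.2,

$$\langle X_1X_2\rangle=\sum_Tg_T\,\langle x_TX_2\rangle. \tag{4}$$

If $j$ is odd, each $T$ in (4) is a single cell. If $j$ is even, it consists of zero or two vertices. In either case $x_TX_2$ is a product of at most $k$ cells born earlier, so its expectation is already in the table.

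**Theorem 3.** *Let $G$ be $K_{33}$-free, $K_5$-free, or given with an admissible decomposition. For arbitrary real couplings, all $k$-spin correlations and $\chi_k$ can be computed in $O(N^k)$ steps.*

## 6 Optimality of the Exponent

### 6.1 Spins That Encode Parities

We use transfer matrices as in Schultz et al. (1964). Consider $w+1$ horizontal *rails*, numbered $0,\dots,w$, and matrices indexed by $\{\pm1\}^{w+1}$. Let $S_j$ be the diagonal matrix of the $j$-th spin, let $F_j$ flip that spin, and put $B_j=S_{j-1}S_j$. The matrices $F_j$ and $B_j$ are called *letters*. Each letter squares to the identity. Write $\mathcal E(A)$ for $2^{-w-1}$ times the sum of the entries of $A$.

A product of factors $1+tP$, with $P$ a letter and $0<t<1$, describes a planar ferromagnet, possibly with parallel edges. Start with one spin on each rail and read the product from left to right:

- A factor $1+tF_j$ appends a new spin to rail $j$, joined to the previous one with $e^{-2J}=t$.
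- A factor $1+tB_j$ joins the current spins of rails $j-1$ and $j$ with $\tanh J=t$.

Applying $\mathcal E$ to the product gives the partition function, up to an explicit factor. Inserting $S_j$ multiplies each term by the current spin of rail $j$.

**Lemma 4.** *For every $I\subseteq[w]$ there is an explicit word $P_1,\dots,P_l$ of at most $m:=2w^2$ letters such that $U(t)=(1+tP_1)\cdots(1+tP_l)$ satisfies*

$$U(\mathrm i)^{-1}S_{|I|}\,U(\mathrm i)=S_0\prod_{j\in I}B_j.$$

The word is built from the signed crossing familiar from matchgate theory (see Cai and Gorenstein, 2014). Below, each crossing is also undone. Curticapean and Xia (2022) cancel the signs of crossings in pairs in a similar spirit.

Take $d\le w$ and a list of sets $I_u\subseteq[w]$. Let $U_u(t)$ be the product that Lemma 4 gives for $I_u$. Let $\bar U_u(s)$ be the same product in reverse order, with parameter $s$. Define the *strip model* by

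$$\prod_{j=1}^d(1+\tau B_j)\ \cdot\ \prod_u\bar U_u(s)\,U_u(t). \tag{5}$$

The *probe* $y_u$ is the current spin of rail $|I_u|$ between $\bar U_u$ and $U_u$. For a set $T$ of probes, let $p_T(s,t,\tau)$ be $\mathcal E$ applied to (5) with the corresponding insertions. Then $\langle y_T\rangle=p_T/p_\varnothing$, and we use this rational function for complex parameters too. Let $I_T$ be the symmetric difference of the sets $I_u$ with $u\in T$.

**Lemma 5.** *On the line $s=-t$, the function $(1-t^2)^{m|T|}\langle y_T\rangle$ is a polynomial in $t$ of degree at most $2m|T|$. At $(s,t)=(-\mathrm i,\mathrm i)$,*

$$\langle y_T\rangle=\begin{cases}\tau^{|I_T|}&\text{if $|T|$ is even and $I_T\subseteq[d]$,}\\0&\text{otherwise.}\end{cases}$$

The degree bound does not depend on the length of the strip.

### 6.2 Reduction from Orthogonal Vectors

An instance of *$k$-Orthogonal Vectors* consists of lists $\mathcal A_1,\dots,\mathcal A_k$, each containing $n$ vectors from $\{0,1\}^{d_0}$. For a tuple with $a^j\in\mathcal A_j$, put

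$$\operatorname{ip}(a^1,\dots,a^k)=\sum_{\gamma\in[d_0]}\prod_{j\in[k]}a^j_\gamma.$$

The task is to decide whether some tuple has $\operatorname{ip}=0$. We use the following known result. Under SETH, for every $\varepsilon>0$ there is a $c$ such that instances with $d_0=\lceil c\log n\rceil$ cannot be decided in $O(n^{k-\varepsilon})$ time. It combines the reduction of Williams (2005) with the sparsification lemma of Impagliazzo et al. (2001); see Vassilevska Williams (2018).

Fix $c$ and let $n$ be large. Put

$$d=2^kd_0,\qquad w=d+k-1,\qquad \tau=n^{-k}.$$

Identify $[d]$ with the pairs $(\gamma,\Lambda)$, where $\gamma\in[d_0]$ and $\Lambda\subseteq[k]$. Each $a\in\mathcal A_j$ receives a probe $y_a$, whose set $I_a$ consists of:

- the pairs $(\gamma,\Lambda)$ for which $\mathbf 1[j=1]+\mathbf 1[j\in\Lambda](1-a_\gamma)$ is odd;
- the element $d+j$ if $j<k$, and all of $d+1,\dots,d+k-1$ if $j=k$.

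Expanding a constraint into all its parities is a standard device; compare Stephens-Davidowitz and Vaikuntanathan (2019).

Let $T$ contain one probe from each list. The elements above $d$ cancel in $I_T$, but they do not all cancel for any nonempty proper subset of $T$. By Lemma 5 and (1), the joint cumulant of these $k$ probes at $(-\mathrm i,\mathrm i)$ is therefore $\tau^{|I_T|}$.

A pair $(\gamma,\Lambda)$ lies in $I_T$ exactly when $a^j_\gamma=0$ for an even number of $j\in\Lambda$. If all $a^j_\gamma=1$, this holds for every $\Lambda$. Otherwise it holds for half of them. Hence $|I_T|=d/2+2^{k-1}\operatorname{ip}$.

Put $Y_j=\sum_{a\in\mathcal A_j}y_a$ and $\Phi(s,t)=\kappa(Y_1,\dots,Y_k)$. Multilinearity gives

$$\tau^{-d/2}\,\Phi(-\mathrm i,\mathrm i)=\sum_{a^1,\dots,a^k}\tau^{2^{k-1}\operatorname{ip}(a^1,\dots,a^k)}. \tag{6}$$

The right side is within $n^k\tau^2=n^{-k}$ of the number of orthogonal tuples.

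Three lemmas turn (6) into a statement about $\chi_k$. The first returns to real couplings. Put $D=2km=O(\log^2n)$.

**Lemma 6.** *Suppose $\Phi$ is known to within $n^{-16D}$ at the points $(\alpha n^{-12},\beta n^{-12})$ with $\alpha,\beta\in[2D+1]$. Then $\Phi(-\mathrm i,\mathrm i)$ can be computed to within $n^{-D}$ in $(\log n)^{O(1)}$ time.*

The second isolates the probes from the total magnetization. Fix a rational $\theta\in(0,1)$.

**Lemma 7.** *In any ZFI model, let each of $Y_1,\dots,Y_k$ be the sum of a list of spins. For $\lambda\in\{0,1\}^k$, form $G_\lambda$ by attaching a leaf, with $\tanh J=\theta$, to each entry of every list $j$ with $\lambda_j=1$. Then*

$$\sum_\lambda(-1)^{k-|\lambda|}\chi_k(G_\lambda)=k!\,\theta^k\,\kappa(Y_1,\dots,Y_k).$$

The third makes all couplings equal, using series and parallel composition as in Jaeger et al. (1990).

**Lemma 8.** *Let $e^{2J}>1$ be a ratio of $b$-bit integers. In $b^{O(1)}$ time one can join two terminals by internally disjoint paths of length at least two, with $O(b^2)$ edges in total and $\tanh J_e=\theta$ on every edge, so that the effective coupling is within $2^{-b}$ of $J$.*

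We can now state the main result.

**Theorem 4.** *Fix an even $k\ge2$, a rational $\theta\in(0,1)$ and $\varepsilon>0$. Consider ferromagnets on $N$-vertex planar graphs with $\tanh J_e=\theta$ on every edge. Under SETH, no algorithm computes their $\chi_k$ to within $2^{-\log^4N}$ in $O(N^{k-\varepsilon})$ time.*

Theorem 2 solves the same problem in $N^k(\log N)^{O(1)}$ time.

**Corollary.** *Under SETH, computing $\chi_k$ of a planar ferromagnet to this precision has time exponent exactly $k$. The exponent of the susceptibility is 2.*

### 6.3 Discussion: Precision and Finite Fields

Theorem 4 needs some requirement on precision. In a ferromagnet, $M=\sum_vx_v$ satisfies $\langle M^4\rangle\le3\langle M^2\rangle^2$ (Lebowitz, 1974). Hence $O(\xi^{-2})$ exact samples, each costing $O(N^{3/2})$ steps, estimate $\chi_2$ to relative error $\xi$ with constant probability.

The strip model also settles the cost of finite fields on a few spins. Suppose that fields $h_v$ act on $\ell$ spins, and put $z_v=\tanh h_v$. The partition function is then

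$$Z(0)\cdot\prod_v\cosh h_v\cdot\Big\langle\prod_v(1+z_vx_v)\Big\rangle. \tag{7}$$

For a planar graph, expanding the last factor and using (2) takes $O(2^\ell N^{3/2})$ steps. Planar separators might suggest that $2^{O(\sqrt\ell)}N^{O(1)}$ is possible, but even the base 2 is optimal.

**Theorem 5.** *Let $\varepsilon>0$. Under SETH, the last factor of (7), for planar ferromagnets with rational $c_e$ and rational $z_v\in(0,1)$, cannot be computed exactly in time $2^{(1-\varepsilon)\ell}$ times a polynomial in the input length.*

## 7 Conclusion

All $k$-spin correlations of a $K_{33}$-free zero-field Ising model can be listed at constant cost per entry. Under SETH, listing them is essentially the best way to obtain the $k$-th field derivative to high precision, even for planar ferromagnets with equal couplings. The $O(N^{3/2})$ bound for zero-field inference therefore does not survive differentiation in the field.

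## Appendix A Technical Proofs

**Lemma 1 proof.** Let $e=\{u,v\}$ be a side of $f\in R$. Put $-1$ on the two city edges at $(f,e)$. The matching $M(X)$ uses exactly one of them if $x_u\ne x_v$, and neither otherwise. So this twist represents $x_ux_v$.

The sides of the faces of $R$ form a connected graph on $V(R)$. In a spanning tree of this graph, select each edge whose removal leaves an odd number of vertices of $T$ on either side. The vertices of odd degree in the selected set are exactly those of $T$. Multiply the twists of the selected edges. ∎

**Lemma 2 proof.** We use the following case of the theorem of Miller (1986). Take a 2-connected plane graph with $p$ vertices, faces of bounded size, and nonnegative face weights, none above $2/3$ of the total. Then one can find, in $O(p)$ steps, a simple cycle of length $O(\sqrt p)$ with at most $2/3$ of the weight on each side.

*Claim.* There is a constant $c_0\ge1$ with the following property. Let $H$ be a connected plane graph with $p$ vertices and maximum degree at most 3. Let its vertices have positive weights with total $\mu$, each at most $\mu/8$. Then in $O(p)$ steps one can split its vertices into two connected sets, each of weight at least $\mu/8$, with at most $c_0\sqrt p$ edges between them.

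If some bridge has weight at least $\mu/8$ on both sides, cut it. Otherwise direct every bridge toward its heavier side. Some 2-edge-connected component $H_0$ is then a sink, and every branch attached to it weighs less than $\mu/8$. The component $H_0$ is not a single vertex, since the total weight would then be at most $\mu/2$. By the degree bound, $H_0$ is 2-connected and each of its vertices meets at most one bridge.

Add the weight of each branch to its vertex of attachment. The resulting weights are at most $\mu/4$. Subdivide every edge of the dual of $H_0$. This gives a simple 2-connected plane graph whose faces have size at most 6 and correspond to the vertices of $H_0$. Miller's cycle in it is dual to a minimal edge cut of $H_0$, so both sides of that cut are connected. Each side weighs at least $\mu/3$. Restoring the branches proves the claim.

Now put $c_1=460c_0$ and

$$\mu_j(R)=\frac{|R|}{r_j}+\frac{|\delta R|}{c_1\sqrt{r_j}}.$$

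We maintain $1/8\le\mu_j(R)\le1$ for all $R\in\mathcal P_j$. This holds for $j=0$, and it implies the bounds on $|R|$ and $|\delta R|$.

Each $R\in\mathcal P_{j-1}$ has $1/8\le\mu_j(R)\le2$. While some region has $\mu=\mu_j(R)>1$, split it by the claim. As weights, give each face $1/r_j$, plus $1/(c_1\sqrt{r_j})$ for each edge of $\delta R$ at that face. These weights sum to $\mu$, and each is at most $1/8$ because $r_j\ge16$. Each part $R'$ satisfies

$$\frac\mu8\le\mu_j(R')\le\frac{7\mu}8+\frac{c_0}{c_1}\sqrt\mu\le\frac{15\mu}{16}.$$

So the splitting has bounded depth. Each region has $O(1)$ children, and a level costs $O(n)$ steps.

It remains to count the regions. Let $\beta_j=\sum_{R\in\mathcal P_j}|\delta R|/(c_1\sqrt{r_j})$. The lower bound on $\mu_j$ gives $|\mathcal P_j|\le8(2^j+\beta_j)$. Level $j$ makes fewer than $|\mathcal P_j|$ splits, and each adds at most $2c_0\sqrt{2r_j}$ to the total boundary. Hence

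$$\beta_j\le\sqrt2\,\beta_{j-1}+\tfrac1{20}(2^j+\beta_j).$$

Since $\beta_0=0$, induction gives $\beta_j\le2^j$. Thus $|\mathcal P_j|\le16\cdot2^j$. ∎

**Lemma 3 proof.** Suppose $A_{pq}\ne0$ for two indices of $Y\setminus P$ in positions $p<q$. Pass to the Schur complement $A'$ of the corresponding $2\times2$ block. Then $\operatorname{Pf}A=(-1)^{q-p-1}A_{pq}\operatorname{Pf}A'$, and only entries in $Y\times Y$ change. Repeat for as long as possible, which takes $O(|Y|^3)$ steps.

The remaining rows of $Y\setminus P$ now vanish outside the columns $P$. If there are at most $|P|$ such rows, we are done. Otherwise they are linearly dependent and $\operatorname{Pf}A=0$. In that case return $z=0$ and the zero block on $P$. ∎

**Theorem 1 proof.** Correctness was shown in Section 4.3. Let $\operatorname{cost}(Q)$ be the worst-case cost of compressing $Q$, including its descendants. One application of Lemma 3 at level $i$ costs $O(r_i^{3/2})$, so

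$$\sum_{Q\in\mathcal P_j}\operatorname{cost}(Q)=O\Big(\sum_{i\ge j}2^ir_i^{3/2}\Big)=O\big(2^jr_j^{3/2}\big).$$

In particular, $\operatorname{Pf}K$ costs $O(n^{3/2})$.

Processing a tuple at level $j$ costs $O\big(r_j^{3/2}+\sum_i\operatorname{cost}(R_i)\big)$. There are $O(2^{jk})$ tuples, and each region occurs in $O(2^{j(k-1)})$ of them. Level $j$ therefore costs

$$O\big(2^{jk}r_j^{3/2}\big)=O\big(n^{3/2}\,2^{j(k-3/2)}\big).$$

Since $k>3/2$ and $2^L\le n$, the sum over $j$ is $O(n^k)$. ∎

**Theorem 3 proof.** For each large bag, apply Theorem 1 to $\mathbb P_a$ once for each even subset $T\subseteq W_a$. Treat the small bags by enumeration. The total cost is $O(\sum_a|V_a|^k)=O(N^k)$.

These tables contain every nonzero expectation on the left of (3). For even $j$, the set $T$ is the fixed even set of Theorem 1. For odd $j$, we have $j+1\le k$, and $T$ counts as one more cell. A product of fewer than $k$ cells is padded with pairs of equal cells.

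Hence (3) and (4) cost $O(1)$ steps per entry, and there are $O(N^k)$ entries. ∎

**Lemma 4 proof.** For a letter $P$, the map $Q\mapsto(1+\mathrm iP)^{-1}Q(1+\mathrm iP)$ fixes every $Q$ that commutes with $P$. It sends every $Q$ that anticommutes with $P$ to $\mathrm iQP$. For $1\le j<w$, the word $F_j,B_j,B_{j+1},F_j$ therefore acts by

$$S_j\ \mapsto\ \mathrm iS_jF_j\ \mapsto\ -S_jF_jB_j\ \mapsto\ -\mathrm iS_jF_jS_{j-1}S_{j+1}\ \mapsto\ S_{j-1}S_jS_{j+1},$$

and it fixes every other $S_{j'}$. Thus it exchanges $B_j$ and $B_{j+1}$, and it fixes $S_0$ and the other $B_{j'}$.

We have $S_{|I|}=S_0B_1\cdots B_{|I|}$. At most $\binom w2$ adjacent transpositions carry $\{1,\dots,|I|\}$ to $I$. Concatenate their words. ∎

**Lemma 5 proof.** Let $l_u\le m$ be the length of the word for $I_u$. Since $(1-tP)(1+tP)=1-t^2$, we have $\bar U_u(-t)=(1-t^2)^{l_u}U_u(t)^{-1}$.

On diagonal matrices, $\mathcal E$ is the average over uniform spins, under which $S_0,B_1,\dots,B_w$ are independent uniform signs. Put $Q_\tau=\prod_{j\le d}(1+\tau B_j)$, so that $\mathcal E(Q_\tau)=1$. On the line $s=-t$ we obtain

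$$p_\varnothing=(1-t^2)^{\sum_ul_u},\qquad \langle y_T\rangle=\mathcal E\Big(Q_\tau\prod_{u\in T}U_u(t)^{-1}S_{|I_u|}U_u(t)\Big).$$

After multiplication by $(1-t^2)^m$, each factor of the product over $T$ is a matrix polynomial of degree at most $2m$. This proves the first statement.

At $t=\mathrm i$, Lemma 4 turns that product into $S_0^{|T|}\prod_{j\in I_T}B_j$. Averaging against $Q_\tau$ proves the second. ∎

**Lemma 6 proof.** Put $r=n^{-2}$, $\delta=r^6$ and $q=2D+1$. The given points form the grid $\delta\cdot[q]^2$, and the given accuracy is $r^{8D}$.

Every product of letters and matrices $S_j$ is a signed permutation matrix, on which $|\mathcal E|\le1$. The product (5) has at most $2knm$ factors involving $s$ or $t$. For $|s|,|t|\le r$ and large $n$, expanding it gives

$$|p_\varnothing-1|\le(1+\tau)^d(1+r)^{2knm}-1\le\tfrac12,\qquad |p_T|\le\tfrac32.$$

Thus $\Phi$ is holomorphic on this closed bidisc, and (1) bounds it there by some $\Gamma=O(n^k)$.

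Let $\Phi_0$ be the Taylor polynomial of $\Phi$ of total degree $2D$. For large $n$ we have $2q\le1/r$. At each grid point, Cauchy's estimates then give

$$|\Phi-\Phi_0|\le\Gamma\sum_{l\ge q}(l+1)(q\delta/r)^l\le2\Gamma r^{4q}.$$

So the data give $\Phi_0$ on the grid to within $O(n^kr^{8D})$.

Consider the Lagrange basis on the nodes $1,\dots,q$. The absolute values of the coefficients of its $\alpha$-th polynomial sum to at most $(q+1)!/((\alpha-1)!\,(q-\alpha)!)$. Summed over $\alpha$, these bounds give $q(q+1)2^{q-1}\le4^q$. Interpolation in both variables therefore recovers each Taylor coefficient of total degree at most $D$ to within

$$16^q\,\delta^{-D}\cdot O(n^kr^{8D})=O(16^qn^{k-4D}).$$

By Lemma 5 and (1), $\Psi(t)=(1-t^2)^{km}\Phi(-t,t)$ is a polynomial of degree at most $D$. To recover it, substitute $s=-t$ in the computed expansion, multiply by $(1-t^2)^{km}$, and discard the terms of degree above $D$. Finally, $\Phi(-\mathrm i,\mathrm i)=2^{-km}\Psi(\mathrm i)$.

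Together these operations increase the error by a factor of at most $(D+1)^2$, so it stays below $n^{-D}$ for large $n$. The computation uses $(\log n)^{O(1)}$ operations on rationals of $(\log n)^{O(1)}$ bits. ∎

**Lemma 7 proof.** Summing out a leaf attached to a spin $x$ gives

$$2\cosh(Jx+h)=e^{\alpha(h)+\beta(h)x},\qquad \beta(h)=\operatorname{artanh}(\theta\tanh h)=\theta h+O(h^3),$$

where $\alpha(h)$ does not depend on $x$. In the original model, put

$$H(h,g_1,\dots,g_k)=\ln\Big\langle\exp\Big(h\sum_vx_v+\sum_jg_jY_j\Big)\Big\rangle.$$

Then $\ln Z(h)$ for $G_\lambda$ equals $H(h,\lambda_1\beta(h),\dots,\lambda_k\beta(h))$ plus a term that is affine in $\lambda$.

The alternating sum over $\lambda$ removes the affine term, because $k\ge2$. It also removes every Taylor monomial of $H$ that misses some $g_j$. What remains is $\kappa(Y_1,\dots,Y_k)\theta^kh^k+O(h^{k+1})$. Differentiate $k$ times at zero. ∎

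**Lemma 8 proof.** A path of length $l$ has effective coupling $J_l=\operatorname{artanh}\theta^l$, and couplings of parallel paths add. We have $\theta^l\le J_l\le\theta^l/(1-\theta^2)$.

For $l=2,3,\dots$, add as many paths of length $l$ as possible without exceeding $J$. Stop after the first $l$ with $J_l\le2^{-b}$, which is $O(b)$. There are $O(b)$ paths of length 2. There are $O(1)$ paths of each greater length $l$, since the deficit at that stage is below $J_{l-1}$. The final deficit is below $2^{-b}$. All comparisons can be made exactly, using the rationals $e^{2J_l}=(1+\theta^l)/(1-\theta^l)$. ∎

**Theorem 4 proof.** Suppose that such an algorithm exists. We may assume $\varepsilon\le1$. Fix any $c$ and take an instance of $k$-Orthogonal Vectors with $d_0=\lceil c\log n\rceil$.

At each grid point of Lemma 6, the strip model is a planar ferromagnet with $O(n\log^2n)$ edges. Its weights are rationals of $O(\log n)$ bits. Replace every edge as in Lemma 8, with $b=\lceil20D\log n\rceil=O(\log^3n)$. The probability of each configuration of the original spins changes by a factor $1+O(n^22^{-b})$. Hence $\Phi$ changes by $O(n^{k+2}2^{-b})$, which is less than $\frac12n^{-16D}$ for large $n$.

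Add isolated vertices, if necessary, so that there are at least $n$ vertices. Then form the $2^k$ graphs of Lemma 7. Each is simple and planar, has $\tanh J_e=\theta$ on every edge, and has between $n$ and $O(n\log^8n)$ vertices.

The assumed algorithm gives their values of $\chi_k$ to within $2^{-\log^4n}$. Since $D\log n=O(\log^3n)$, Lemma 7 then gives $\Phi$ to within $n^{-16D}$ for large $n$. Lemma 6 gives the left side of (6) to within $n^{kd/2-D}=o(1)$. Rounding yields the number of orthogonal tuples.

There are $2^k(2D+1)^2=O(\log^4n)$ calls to the algorithm. The total time is $n^{k-\varepsilon}(\log n)^{O(1)}=O(n^{k-\varepsilon/2})$ for every $c$. This contradicts SETH. ∎

**Theorem 5 proof.** Take a $q$-CNF formula with $n$ variables and distinct nonempty clauses, with no variable repeated in a clause. Identify $[d]$ with the pairs $(\gamma,\Lambda)$, where $\gamma$ is a clause and $\Lambda$ is a subset of its literals. Put $w=d$.

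For an assignment $a$, let $I(a)$ consist of the pairs in which $\Lambda$ contains an even number of true literals. A satisfied clause contributes half of its pairs, and a violated clause contributes all of them. So $|I(a)|=d/2$ exactly when $a$ satisfies the formula.

Let $I_0=I(0,\dots,0)$. For each variable $v$, let $I_v$ consist of the pairs in which $\Lambda$ mentions $v$. Then $I(a)$ is the symmetric difference of $I_0$ and the sets $I_v$ with $a_v=1$. Build the strip model for $I_0,I_1,\dots,I_n$ and $I_{n+1}=\varnothing$. The quantity

$$p_\varnothing\cdot\Big\langle(1+z_0y_0)\prod_{u=1}^{n+1}(1+zy_u)\Big\rangle$$

is a polynomial in $s,t,\tau,z_0,z$ of degree $n^{O(1)}$.

At a rational point of $(0,1)^5$, the first factor is a normalized planar zero-field partition function, computable in polynomial time. The second is an instance of our problem with $\ell\le n+2$; fields on coinciding probes are merged. Thus polynomially many calls determine the polynomial by interpolation.

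Set $(s,t,z)=(-\mathrm i,\mathrm i,1)$ and divide by $p_\varnothing=2^{\sum_ul_u}$. Each assignment $a$ corresponds to exactly one even set of probes containing $y_0$, with the parity corrected by $y_{n+1}$. By Lemma 5, the coefficient of $z_0$ is $\sum_a\tau^{|I(a)|}$. Its coefficient of $\tau^{d/2}$ counts the satisfying assignments. This would solve $q$-SAT in $2^{(1-\varepsilon)n}n^{O(1)}$ time for every $q$, contradicting SETH. ∎

## Appendix B Planar Ferromagnets in Finite Precision

This appendix proves Theorem 2. We use the notation of Section 4. Let $\nu=3n$ be the order of $K$, and let $Z^*=|\operatorname{Pf}K|$. Since $b\ge\log N$, we have $\nu=2^{O(b)}$.

### B.1 Regularization

Let $K^\sigma_{-S}$ be $K^\sigma$ with the rows and columns of a vertex set $S$ deleted. We claim that

$$|\operatorname{Pf}K^\sigma_{-S}|\le Z^*. \tag{8}$$

The left side is at most the total weight of the perfect matchings of $G^*-S$. Such a matching is determined by the set $F$ of edges of $G_F$ whose intercity edges it omits. Its weight is $\prod_ec_e\cdot\prod_{e\in F}c_e^{-1}$. The vertices of odd degree in $F$ form a fixed set $\Theta$, namely the faces whose cities meet $S$ in an odd number of vertices.

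The sum of $\prod_{e\in F}c_e^{-1}$ over all $F$ with this set of odd vertices equals

$$2^{-n}\sum_{y\in\{\pm1\}^n}\ \prod_{f\in\Theta}y_f\prod_{e=\{f,f'\}}\big(1+c_e^{-1}y_fy_{f'}\big).$$

The edge factors are nonnegative because $c_e\ge1$. So the expression is largest for $\Theta=\varnothing$, where it equals $Z^*/\prod_ec_e$. This proves (8).

Let $0<\eta\le1/\nu$. Expansion in principal minors gives $\det(K^\sigma+\eta I)=\sum_S\eta^{|S|}(\operatorname{Pf}K^\sigma_{-S})^2$. If $\sigma$ represents $x_T$, then (2) and (8) imply

$$0\le\frac{\det(K^\sigma+\eta I)}{(Z^*)^2}-\langle x_T\rangle^2\le(1+\eta)^\nu-1\le2\nu\eta.$$

Correlations of a ferromagnet are nonnegative. Hence $\sqrt{\det(K^\sigma+\eta I)/\det(K+\eta I)}$ approximates $\langle x_T\rangle$ to within $O(\sqrt{\nu\eta})$.

### B.2 Rounding

Take $\eta=2^{-C_1b}$ and $\zeta=2^{-C_2b}$, with integer constants to be chosen. Run the recursion of Section 4.3 on the matrices $K^\sigma+\eta I$, with determinants in place of Pfaffians. In place of Lemma 3, eliminate all indices that are not ports, using diagonal pivots. Round the input and every updated entry to a multiple of $\zeta$. The number of operations remains $O(N^k)$.

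Fix one output. Along its branch of the recursion, twists affect only entries that no elimination has touched. The branch is therefore one Gaussian elimination of the final matrix $K^\sigma+\eta I$, with rounding. Changing an entry of a Schur complement is equivalent to changing the same entry of the original matrix by the same amount. So the computed pivots are the exact pivots of

$$\tilde A=K^\sigma+\eta I+\Delta,\qquad \|\Delta\|\le\nu(\nu+1)\zeta.$$

The same holds at every intermediate stage.

Take $C_2$ large enough that $\|\Delta\|\le\eta/2$. Since $K^\sigma$ is real and skew-symmetric, the symmetric part of $\tilde A$ is at least $\frac\eta2I$. Every principal submatrix of $\tilde A$ then has an inverse of norm at most $2/\eta$. Consequently all pivots have modulus at least $\eta/2$, and all Schur complements have norm at most $\|\tilde A\|+2\|\tilde A\|^2/\eta=2^{O(b)}$. Every stored entry thus has $O(b)$ bits.

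The ratio $\det\tilde A/\det(K^\sigma+\eta I)$ lies between $(1-\|\Delta\|/\eta)^\nu$ and $(1+\|\Delta\|/\eta)^\nu$. We keep the product of the pivots in floating point with $C_2b$ significant bits, which adds a relative error of $O(\nu\zeta)$.

Choosing first $C_1$ and then $C_2$ sufficiently large gives every correlation to within $2^{-Cb}$, for any prescribed constant $C$. By (1), the resulting error in $\chi_k$ is $O(N^k2^{-Cb})$, which is at most $2^{-b}$ for large $C$. Each operation takes $b^{O(1)}$ time. ∎

## Appendix C Future Work

Two questions remain open.

- Theorem 4 asks for $\log^4N$ binary places. We do not know whether the susceptibility of a planar ferromagnet can be computed in $O(N^{2-\varepsilon})$ time to every fixed inverse-polynomial accuracy.
- For couplings of mixed sign, our upper bound is in exact arithmetic only. The proof of (8) uses $J_e\ge0$, so a version of Theorem 2 for spin glasses needs a different argument.
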